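# Reversing Genetic Risk Scores: Exact Worst Case of Projected Summary Statistics under Bridge Shrinkage and a Small Reference Panel

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian polygenic risk scores (PRS) combine summary statistics from a genome-wide association study (GWAS) with linkage disequilibrium (LD) estimated from a reference panel. Dun, Chatterjee, Jin and Nishimura showed that the resulting posterior can be improper. They repaired it by projecting the summary statistics onto the column space of the reference LD matrix, and paired this repair with a bridge prior. We determine how far their propriety guarantee can be strengthened to a guarantee on prediction. We consider $P$ Gaussian genotypes whose LD matrix has condition number at most $\kappa$. The panel has size $P^\gamma$, with $\gamma<1$ above an explicit threshold, and the GWAS is a sufficiently large sample from the same population. For every bridge exponent below two, and under a mild condition on the global scale, the worst-case asymptotic correlation between the score and the true genetic value is exactly $-(\kappa-1)/(\kappa+1)$. The score can thus rank individuals in nearly the opposite of the correct order. Both ingredients are needed: with a Gaussian prior, or with raw summary statistics and any symmetric prior giving a posterior mean, the correlation is asymptotically nonnegative.

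## 1 Introduction

Most PRS methods take marginal effect estimates for single nucleotide polymorphisms (SNPs) from one study and correlations among those SNPs from another. The two are joined through an approximate likelihood (Zhu and Stephens, 2017). Dun et al. (2024) proved that, under heavy-tailed priors, this produces an improper posterior when the summary statistics leave the column space of the reference LD matrix. Their method, PRS-Bridge, projects the statistics back into that space and uses the bridge prior of Polson et al. (2014). They note that the discarded component may be informative, and they leave open how the degree of mismatch affects the competing remedies.

Existing theory does not settle this question. Li et al. (2022) obtain minimax rates for sparse regression with a reference panel, and Su et al. (2024) obtain exact risks for penalized estimators. Both work with raw summary statistics. Closest in spirit is the discussion of singular LD matrices in fine-mapping by Zou et al. (2022), who favor an unprojected likelihood. We know of no earlier determination of the limit, or the worst-case accuracy, of a projected posterior under a shrinkage prior.

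One might expect that discarding information can at worst make a score useless. In this article, we show that it can reverse the score, and we find by exactly how much. Our main results concern Gaussian genotypes, LD of bounded condition number, a panel with fewer individuals than SNPs, and a large GWAS (Assumption 1).

First, we identify what the projected bridge posterior estimates. When the marginal-effect score has a well-defined sparse regression on the SNPs, the rescaled posterior mean converges to that regression. Second, we use this limit to construct a trait whose score has correlation tending to $-(\kappa-1)/(\kappa+1)$ with its genetic value. Third, we prove that no LD matrix of condition number at most $\kappa$, and no trait, does worse. By contrast, the remedies that the projection was meant to replace protect the sign of the score.

## 2 Bayesian PRS Modeling with Raw and Projected Summary Statistics

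### 2.1 Model and Projected Posterior

Let the rows of the $N\times P$ matrix $X_{\rm train}$ and the $n\times P$ matrix $X_{\rm ref}$ be independent $\mathcal N(0,D)$ vectors, where $D$ is a nonsingular correlation matrix. The trait follows
$$y_{\rm train}=X_{\rm train}\beta^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,(1-h^2)I),\qquad \beta^{*T}D\beta^*=h^2,$$
with independent noise and fixed $h\in(0,1)$. We observe $\beta_{\rm sum}=X_{\rm train}^Ty_{\rm train}/N$ and $D_{\rm ref}=X_{\rm ref}^TX_{\rm ref}/n$. The vector $\beta_{\rm sum}$ has mean $b=D\beta^*$, the vector of marginal effects, and covariance $(D+bb^T)/N$.

Write $\langle u,u'\rangle_D=u^TDu'$, with norm $\|\cdot\|_D$. For a new individual, the score with weights $u$ has correlation
$$\operatorname{Corr}(u)=\frac{\langle u,\beta^*\rangle_D}{h\,\|u\|_D}$$
with the genetic value. We set $\operatorname{Corr}(0)=0$.

The posteriors we consider have the form
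$$\pi(d\beta\mid z,R)\propto\exp\Big(N\beta^Tz-\frac N2\beta^TR\beta\Big)\,\pi(d\beta).\tag{1}$$
The *projected bridge posterior* takes $R=D_{\rm ref}$ and $z=\Pi_{\rm ref}\beta_{\rm sum}$, where $\Pi_{\rm ref}$ is the orthogonal projection onto $\operatorname{col}(D_{\rm ref})$. Given a global scale $\tau$, its prior makes the $\beta_j$ independent with density proportional to $\tau^{-1}\exp(-|\beta_j/\tau|^\alpha)$. We denote its mean by $\hat\beta$.

### 2.2 Raw Summary Statistics Protect the Sign of the Score

The following elementary fact provides our benchmark.

**Proposition 1.** *Let the prior be invariant under $\beta\mapsto-\beta$, and suppose that (1) is proper with finite mean $m$. Then $m^Tz\ge0$ and*
$$\operatorname{Corr}(m)\ge-\|z-b\|_{D^{-1}}/h.$$
*If $z=\beta_{\rm sum}$, the right side is $O_p(\sqrt{P/N})$ whatever the matrix $R$.*

*Proof.* Pairing $\beta$ with $-\beta$ shows that $m^Tz$ is a positive multiple of
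$$\int(\beta^Tz)\sinh(N\beta^Tz)\,e^{-N\beta^TR\beta/2}\,\pi(d\beta)\ge0.$$
Hence $m^Tb\ge m^T(b-z)\ge-\|m\|_D\|z-b\|_{D^{-1}}$. Finally, $\mathbb E\|\beta_{\rm sum}-b\|_{D^{-1}}^2=(P+h^2)/N$. ∎

The proposition covers priors with capped variances (Ge et al., 2019) and regularized LD matrices (Mak et al., 2017). It holds even if the panel comes from the wrong population.

Projection with a prior $\mathcal N(0,\tau^2I)$ enjoys the same protection. In that case $m\in\operatorname{col}(D_{\rm ref})$, so $m^T\beta_{\rm sum}=m^Tz\ge0$. A non-Gaussian prior can move $m$ out of this space, and the argument then fails.

## 3 Sign Reversal Caused by Combining Projection with Flexible Shrinkage

### 3.1 Exact Worst-Case Correlation

Let $\mathcal P(\kappa)$ be the set of pairs $(D,\beta^*)$ as above for which $D$ has condition number at most $\kappa$. Limits are taken as $P\to\infty$, except in Section 3.4.

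**Assumption 1.** The exponent $\alpha\in(0,2)$ is fixed. The sample sizes are $n=\lfloor P^\gamma\rfloor$ and $N=\lfloor P^\eta\rfloor$ for fixed
$$\frac{4-\alpha}{6-2\alpha}<\gamma<1,\qquad \eta>2-\gamma.$$
The prior on $\tau>0$ is proper, may depend on $P$, and gives mass at least $e^{-n}$ to $[nP^{-3/2},\,C_0P^{-1/2}]$ for some constant $C_0$.

For the exponents $\alpha\le1/2$ used in PRS-Bridge, any $\gamma\in(0.7,1)$ is allowed. The condition on $\tau$ holds if $\tau$ is fixed so that $\operatorname{var}(\beta_j)=h^2/P$. Because the assumption implies $\gamma>\alpha/2$, it also holds for any fixed Gamma prior on $\tau^{-\alpha}$.

**Theorem 1.** *Fix $\kappa>1$, put $\rho=(\kappa-1)/(\kappa+1)$, and let Assumption 1 hold.*

*(i) Along every sequence in $\mathcal P(\kappa)$, we have $\operatorname{Corr}(\hat\beta)\ge-\rho-o_p(1)$.*

*(ii) Along some sequence in $\mathcal P(\kappa)$, we have $\operatorname{Corr}(\hat\beta)\to-\rho$ in probability. In this sequence, all off-diagonal entries of $D$ are $O(P^{-1/2})$. The first SNP has joint and marginal effects that are positive and bounded away from zero, yet the posterior probability of $\beta_1<0$ tends to one.*

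Part (i) is proved in Supplement Section S2 and part (ii) in Section 3.3.

For comparison, Kantorovich's inequality states that $x^TDx\ge\sqrt{1-\rho^2}\,\|x\|\,\|Dx\|$ for all $x$ (Horn and Johnson, 2012). Taking $x=D^{1/2}\beta^*$ gives
$$\operatorname{Corr}(b)\ge\sqrt{1-\rho^2}.\tag{2}$$
Bickel and Levina (2004) use the inequality in this way for classifiers that ignore correlation. At $\kappa=9$, ignoring LD and using $\beta_{\rm sum}$ as the weights asymptotically guarantees a correlation of at least $0.6$. The projected bridge posterior can give $-0.8$.

The reversal is not due to small eigenvalues. Under Assumption 1, every nonzero eigenvalue of $D_{\rm ref}$ equals $(1+o_p(1))P/n$.

### 3.2 What the Projected Posterior Estimates

**Theorem 2.** *Let Assumption 1 hold, and take a sequence in $\mathcal P(\kappa)$. Suppose that deterministic vectors $v$ have bounded norm, have a bounded number of nonzero entries, and satisfy*
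$$\|D(b-v)\|_\infty=O(n^{-1/2}).\tag{3}$$
*Then $\|(P/n)\hat\beta-v\|\to0$ in probability. Moreover, for each $j$ and each $x>0$, the posterior probability of $|(P/n)\beta_j-v_j|>x$ tends to zero in probability.*

The proof is in Supplement Section S3. Condition (3) says that $v$ is a sparse regression of the *marginal-effect score* on the SNPs, leaving a residual that is nearly uncorrelated with each SNP.

If $b$ itself has boundedly many nonzero entries, we can take $v=b$. The posterior then returns the marginal effects up to scale, so it makes no adjustment for LD at all.

### 3.3 An Example Attaining the Bound

Our example has one major variant and a polygenic background acting against it.

*Proof of Theorem 1(ii).* Put $d=\kappa-1+1/\kappa$ and $\bar e=(0,1,\dots,1)^T/\sqrt{P-1}$. Give the symmetric matrix $D$ unit diagonal and the entries
$$D_{1j}=\frac{\rho}{\sqrt{P-1}},\qquad D_{ij}=\frac{d-1}{P-2}\qquad(i,j\ge2,\ i\ne j).$$
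On the span of $e_1$ and $\bar e$, it acts as
$$\begin{pmatrix}1&\rho\\ \rho&d\end{pmatrix},\qquad\text{with eigenvalues}\qquad\frac{\kappa^2+1}{\kappa(\kappa+1)}<1<\frac{\kappa^2+1}{\kappa+1}.$$
Its other eigenvalues equal $1-(d-1)/(P-2)$. For large $P$, it is therefore a correlation matrix with condition number $\kappa$.

Fix $t\in(0,\rho)$ and define $\beta^*=D^{-1}b$ through
$$b=\frac h{H_t}\{(\rho-t)e_1-\bar e\},\qquad H_t^2=\frac{d(\rho-t)^2+2\rho(\rho-t)+1}{d-\rho^2}.$$
Then $\beta^{*T}D\beta^*=h^2$. Both $b_1$ and $\beta_1^*=h\{d(\rho-t)+\rho\}/\{H_t(d-\rho^2)\}$ are positive.

Now take $v=-(ht/H_t)e_1$. We have
$$D(b-v)=\frac h{H_t}D(\rho e_1-\bar e)=-\frac h{H_t}(d-\rho^2)\,\bar e,$$
whose entries are $O(P^{-1/2})$. By Theorem 2, the posterior probability of $\beta_1<0$ tends to one, and
$$\operatorname{Corr}(\hat\beta)\to\operatorname{Corr}(-e_1)=-\frac{\rho-t}{H_t}.\tag{4}$$
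Direct substitution gives $d(1-\rho^2)=1+3\rho^2$, so $H_0=1$. Letting $t\to0$ sufficiently slowly with $P$ completes the proof. ∎

For fixed $t$, the example does not depend on $\alpha$ or on the prior for $\tau$. Tuning over finitely many choices that satisfy Assumption 1 therefore leaves (4) unchanged.

### 3.4 Reversal with Exact LD under Low-Rank Approximation

PRS-Bridge can also discard eigenvectors with nonzero eigenvalues, and its automatic version discards 80% of them. This step can reverse a score even when LD is known exactly.

**Proposition 2.** *Fix $\alpha\in(0,1]$ and $x>0$. There is a pair $(D,\beta^*)$ with $P=5$ and the following property. Let $(\lambda,f)$ be the leading eigenpair of $D$, and use $R=\lambda ff^T$ and $z=ff^T\beta_{\rm sum}$ in (1). Use the bridge prior with a deterministic scale satisfying $\log N\ll\tau^{-\alpha}\ll N$. As $N\to\infty$, the correlation of the posterior mean converges in probability to a limit below $-2/\sqrt5+x$.*

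The proof is in Supplement Section S4.

## 4 Discussion

In the regime of Assumption 1, the best uniform guarantee on the correlation of the projected bridge score is $-(\kappa-1)/(\kappa+1)$. Propriety therefore cannot be strengthened even to a guarantee of doing no worse than a random ranking.

The angle $\vartheta$ between $\beta_{\rm sum}$ and $\operatorname{col}(D_{\rm ref})$ does matter, as Dun et al. expected. On $\mathcal P(\kappa)$ with $N\gg P$, Proposition 1 gives $\operatorname{Corr}(\hat\beta)\ge-\sqrt\kappa\sin\vartheta-o_p(1)$. Under Assumption 1, however, $\vartheta$ tends to a right angle.

Squared correlation on validation data cannot reveal a reversal, whereas the sign of $\hat\beta^T\beta_{\rm sum}$ can. Correcting the sign still leaves no positive guarantee, since (4) also holds at $t=\rho$, where the limit is zero.

Propriety and protection of the sign are compatible if one changes the LD matrix instead of the statistics. Put $z_\perp=(I-\Pi_{\rm ref})\beta_{\rm sum}$, and use $z=\beta_{\rm sum}$ and $R=D_{\rm ref}+c\,z_\perp z_\perp^T$ with any $c>0$. Since $z\in\operatorname{col}(R)$, the likelihood is bounded and every proper prior yields a proper posterior. Nothing changes when the two data sources match, and Proposition 1 applies. We make no further claim about the accuracy of this repair.

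Our results are asymptotic, worst-case statements about one LD block with Gaussian genotypes on the population scale. They do not imply that reversals occur in the benchmarks of Dun et al. Panels of size proportional to $P$, and priors with polynomial tails, remain to be studied.

# Supplementary Material

In Sections S1–S3, Assumption 1 holds, $P$ is large, and $L=\log P$. The positive constants $c,C$ do not depend on $P$ and may change between lines. The eigenvalues of $D$ lie in $[1/\kappa,\kappa]$. With $a=\alpha/(2-\alpha)$, the lower bound on $\gamma$ is equivalent to
$$(1-\gamma)a<3\gamma-2.\tag{S1}$$
In particular, $\gamma>2/3$.

## S1 Structure of the Projected Posterior

### S1.1 Reduction to a Regression on the Reference Panel

Write $X=X_{\rm ref}$ and $\theta=\beta_{\rm sum}$, and set
$$w=\frac Pn\beta,\qquad y=P(XX^T)^{-1}X\theta,\qquad\sigma^2=\frac{P^2}{nN},\qquad g=\frac{P^3\tau^2}{n^2}.$$
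Since $\Pi_{\rm ref}=X^T(XX^T)^{-1}X$, the projected likelihood is proportional to $\exp\{-\|y-Xw\|^2/(2\sigma^2)\}$. Up to scale, $y$ is the least-squares imputed trait of Ren et al. (2023).

The variance $\sigma^2$ has the order of a negative power of $P$. The prior gives mass at least $e^{-n}$ to $1\le g\le C_0^2P^2/n^2$. We write $\hat w=(P/n)\hat\beta$.

As $N\gg P$, we have $\|\theta-b\|=o_p(1)$, and $c\le\|b\|\le C$. The vector $\theta$ is independent of $X$. We condition on it and assume $\|\theta-b\|=o(1)$.

We use two standard bounds for a matrix $W$ with independent standard Gaussian entries. Both follow from Bernstein's inequality and a $1/4$-net of the sphere (Vershynin, 2018, Chapters 2 and 4).

- If $W$ is $n\times P$, $A\succeq0$ is fixed and $n\le x\le P$, then with probability at least $1-e^{-x}$,
$$\|WAW^T-\operatorname{tr}(A)I\|\le C\|A\|\sqrt{Px}.\tag{S2}$$
- If $W$ is $n\times q$ and $q\le x\le n$, then $\|W^TW/n-I\|\le C\sqrt{x/n}$ with probability at least $1-e^{-2x}$.

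Apply the second bound with $x=(|J|+1)L$, and take a union bound over sets $J$ of at most $n/L^2$ coordinates. With probability tending to one, for all such $J$ and all $u,u'\in\operatorname{span}\{\theta,e_j:j\in J\}$,
$$\Big|\frac{(Xu)^TXu'}n-\langle u,u'\rangle_D\Big|\le C\sqrt{\frac{(|J|+1)L}n}\,\|u\|_D\|u'\|_D.\tag{S3}$$
Combining this with (S2) for $A=D$, we also have, with probability tending to one,
$$\|XX^T/P-I\|\le C\sqrt{n/P},\qquad\|y-X\theta\|\le Cn/\sqrt P,\qquad cn\le\|y\|^2\le Cn.\tag{S4}$$
We work on these events.

### S1.2 Separating Large and Small Local Scales

The bridge prior is a Gaussian scale mixture (West, 1987). Thus $w_j\mid g,\psi_j\sim\mathcal N(0,g\psi_j/P)$, where the $\psi_j$ are independent copies of a variable $\psi$ whose law depends only on $\alpha$.

**Lemma S1.** *Both $\mathbb E\psi$ and $\mathbb E\psi^{-1/2}$ are finite. For large $x$,*
$$\exp(-Cx^a)\le\Pr(\psi>x)\le\exp(-x^{\alpha/2}/4).$$

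*Proof.* Let $U=\sqrt\psi\,Z_0$, with $Z_0$ standard normal, so that $U$ has density proportional to $e^{-|u|^\alpha}$. The two moments are finite because $U$ has finite variance and a bounded density. For large $u$,
$$e^{-2u^\alpha}\le\Pr(|U|>u)\le e^{-u^\alpha/2}.$$
The upper bound follows from $\Pr(\psi>x)\Pr(|Z_0|>1)\le\Pr(|U|>\sqrt x)$. For the lower bound, use $\Pr(|U|>u)\le\Pr(\psi>x)+2e^{-u^2/(2x)}$ with $u^{2-\alpha}=6x$. This gives $\Pr(\psi>x)\ge e^{-2u^\alpha}-2e^{-3u^\alpha}$, where $u^\alpha=(6x)^a$. ∎

Define
$$T=L^{10/\alpha},\qquad p=\Pr(\psi>T)\le e^{-L^4},\qquad\varepsilon=TL\sqrt{n/P}\to0.$$
Generate $\psi_j=\xi_j+B_j(\zeta_j-\xi_j)$ from independent variables. Here $B_j\sim\operatorname{Bernoulli}(p)$, while $\xi_j$ and $\zeta_j$ follow the law of $\psi$ conditioned on $\psi\le T$ and on $\psi>T$, respectively.

Let $S=\{j:B_j=1\}$, $k=|S|$ and $\Xi=\operatorname{diag}(\xi_j)$. Let $\mu=\mathbb E\xi_1$, which tends to $\mathbb E\psi>0$. The conditional prior covariance of $w$ is $\Lambda=\Lambda_0+\Lambda_1$, where $\Lambda_0=g\Xi/P$ and $\Lambda_1\succeq0$ is supported on $S$. Put
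$$K_0=\sigma^2I+X\Lambda_0X^T,\qquad K=K_0+X\Lambda_1X^T,$$
$$Q_0=y^TK_0^{-1}y,\qquad Q=y^TK^{-1}y,\qquad G=Q_0-Q\ge0.$$

The posterior of the latent variables $(g,\xi,B,\zeta)$ has density $\ell/Z$ relative to their prior. Here $\ell=\det(K)^{-1/2}e^{-Q/2}$ and $Z$ is its prior mean. Given the latent variables, $w$ is Gaussian with mean
$$m=m_0+m_1,\qquad m_i=\Lambda_iX^TK^{-1}y.$$
We write $\Pr_*$ and $\mathbb E_*$ for posterior probability and expectation, so that $\hat w=\mathbb E_*m$.

The next lemma compares prior mass with the normalizing constant, in the manner of Castillo et al. (2015). Its first bound says that the many small coefficients act as isotropic noise, a mechanism familiar from Bartlett et al. (2020).

**Lemma S2.** *With probability tending to one, $\mathbb E_*\|w\|^2\le P^C$, and the following event $\mathcal G$ has posterior probability at least $1-5e^{-L^2}$:*

*(a) $\|X\Xi X^T/P-\mu I\|\le C\varepsilon$, $\ \|X\Xi D\theta\|\le CTL\sqrt n$, and $k\le n/L^2$;*

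*(b) $Q\le CnL$ and $g\le CP^2/n^2$;*

*(c) $kL^4\le G+2L^2$.*

*Proof.* We first draw the latent variables from their prior, independently of $X$.

- The first bound in (a) follows from (S2) with $A=D^{1/2}\Xi D^{1/2}$ and $x=nL^2$, together with Hoeffding's inequality for $\operatorname{tr}A=\sum_j\xi_j$.
- Given $\xi$, the norm in the second bound is $\|\Xi D\theta\|_D\le CT$ times a $\chi_n$ variable.
- The third bound fails with probability at most $(Pp)^{n/L^2}$.

Each failure probability is at most $e^{-cnL^2}$. By Markov's inequality, with probability tending to one over $X$, the prior probability that (a) fails is at most $e^{-cnL^2}$ for a smaller $c$. Fix such an $X$.

The event that (a) holds, $k=0$ and $1\le g\le C_0^2P^2/n^2$ has prior probability at least $e^{-n}/2$. On it, the eigenvalues of $K$ lie in $[c,CP^2/n^2]$. Since $K\succeq\sigma^2I$ always, we obtain
$$Z\ge(CP/n)^{-n},\qquad\ell/Z\le\exp(CnL-Q/2).\tag{S5}$$
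Therefore (a) and the bound on $Q$ each fail with posterior probability at most $e^{-n}$. On (a) we have $\ell\le(cg)^{-n/2}$. Comparison with $Z$ gives the bound on $g$, outside a further event of posterior probability at most $e^{-n}$.

For (c), condition on $(g,\xi)$. The event $k=0$ has prior probability at least $1/2$, and $\det K\ge\det K_0$. The conditional posterior density of $(B,\zeta)$ relative to its prior is thus at most $2e^{G/2}$. It follows that
$$\mathbb E_*\exp\{(kL^4-G)/2\}\le2(1+pe^{L^4/2})^P\le4.$$
By Markov's inequality, (c) fails with posterior probability at most $4e^{-L^2}$.

It remains to bound the second moment. By (S4), $\det(XX^T)\ge(P/2)^n$. The Cauchy–Binet formula then gives a set $J$ of $n$ columns with $\det(X_J)^2\ge2^{-n}$. Hence $\ell\le(2P/g)^{n/2}\prod_{j\in J}\psi_j^{-1/2}$. Lemma S1 and (S5) yield, for large $x$,
$$\Pr\nolimits_*(g>x)\le(P^C/x)^{n/2},\qquad\Pr\nolimits_*(\max_j\psi_j>x)\le P\exp(CnL-x^{\alpha/2}/4).$$
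Integrating these tails and applying Cauchy–Schwarz gives $\mathbb E_*\|\Lambda\|\le P^C$. Finally, $m^T\Lambda^{-1}m\le Q\le\|y\|^2/\sigma^2\le P^C$, and the conditional covariance of $w$ is at most $\Lambda$. ∎

By Cauchy–Schwarz, a latent event of posterior probability $O(e^{-L^2})$ contributes $o(1/P)$ in norm to $\hat w$. We may therefore neglect such events below.

Put $s^2=\sigma^2+\mu g$. On $\mathcal G$, we have $s^2K_0^{-1}=I+O(\varepsilon)$ in operator norm.

The residual $r=y-Xm_1$ equals $K_0K^{-1}y$. Completing the square gives
$$Q=\min_{\operatorname{supp}(u)\subseteq S}\big\{(y-Xu)^TK_0^{-1}(y-Xu)+u^T\Lambda_1^{-1}u\big\},\tag{S6}$$
where $\Lambda_1$ is inverted on $S$ and the minimizer is $m_1$. It also gives
$$G=y^TK_0^{-1}Xm_1=(Xm_1)^TK_0^{-1}Xm_1+m_1^T\Lambda_1^{-1}m_1.\tag{S7}$$

**Lemma S3.** *On $\mathcal G$, we have $\|m_0\|\le C\varepsilon$ and $|\langle m_0,\theta\rangle_D|\le C\varepsilon^2$.*

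*Proof.* By (S6), $r^TK_0^{-1}r\le Q_0$, so $\|r\|\le C\sqrt n$. Hence $\|K^{-1}y\|=\|K_0^{-1}r\|\le C\sqrt n/g$. Using (S4) and (a),
$$\|m_0\|\le\frac{gT}P\|X\|\,\|K^{-1}y\|\le CT\sqrt{\frac nP},$$
$$|\langle m_0,\theta\rangle_D|\le\frac gP\|X\Xi D\theta\|\,\|K^{-1}y\|\le CTL\frac nP.\qquad∎$$

## S2 Proof of Theorem 1(i)

We show that $\hat w$ makes at most a right angle with $\theta$, asymptotically. The difficulty is that $\hat w$ may tend to zero, so an additive error of $o(1)$ would not suffice.

*Step 1: a lower bound on the norm.* We have $y-Xm=\sigma^2K^{-1}y$. On $\mathcal G$, therefore,
$$y^TXm=\|y\|^2-\sigma^2Q\ge cn,$$
because $\sigma^2L\to0$. Taking posterior expectations and using $\|y\|\,\|X\|\le C\sqrt{nP}$ gives
$$\|\hat w\|\ge c\sqrt{n/P}.\tag{S8}$$

*Step 2: a lower bound on the inner product.* Work on $\mathcal G$ and put $\delta=\varepsilon+\sqrt{(k+1)L/n}$, which is uniformly $o(1)$. Equations (S3), (S4) and (S7) give
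$$c\|m_1\|^2\le\frac{s^2G}n=\langle m_1,\theta\rangle_D+O(\delta\|m_1\|).\tag{S9}$$

Suppose that $\langle m_1,\theta\rangle_D<0$. Then (S9) implies $\|m_1\|\le C\delta$, and hence
$$\langle m_1,\theta\rangle_D\ge-C\delta^2,\qquad G\le C\delta^2n/s^2\le C\delta^2Q_0.$$
In particular $G\le Q_0/2$, so $Q_0\le2Q\le CnL$ by (b). Substituting into (c),
$$kL^4\le CnL\delta^2+2L^2\le CnL\varepsilon^2+C(k+1)L^2.$$
The term in $k$ on the right can be absorbed into the left side. This gives $(k+1)L/n\le C(\varepsilon^2+L/n)\le C\varepsilon^2$, where the last step uses $n^2\ge P$. Thus $\delta\le C\varepsilon$.

We conclude that $\langle m_1,\theta\rangle_D\ge-C\varepsilon^2$ everywhere on $\mathcal G$. Adding the bound of Lemma S3 and taking expectations gives
$$\langle\hat w,\theta\rangle_D\ge-C\varepsilon^2.\tag{S10}$$

*Step 3: comparing angles.* By (S8) and (S10),
$$\frac{\langle\hat w,\theta\rangle_D}{\|\hat w\|_D\|\theta\|_D}\ge-CT^2L^2\sqrt{n/P}\to0.$$
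Since $\|\theta-b\|\to0$, the angle between $\hat w$ and $b$ in the $D$-inner product is at most $\pi/2+o(1)$. By (2), the angle between $b$ and $\beta^*$ is at most $\arcsin\rho$. The triangle inequality for angles now gives
$$\operatorname{Corr}(\hat\beta)\ge\cos(\pi/2+\arcsin\rho)-o(1)=-\rho-o(1).\qquad∎$$

## S3 Proof of Theorem 2

Let $J=\operatorname{supp}(v)$. We first show that, outside a latent event of posterior probability $O(e^{-L^2})$,
$$s^2Q\le\|y-Xv\|^2+o(n)\tag{S11}$$
uniformly. If $g\le L^{-2}$, then $s^2\le CL^{-2}$, and (S11) follows from (b).

Otherwise, condition on $(g,\xi)$ such that $L^{-2}<g\le CP^2/n^2$ and the first bound in (a) holds. Then $cg\le s^2\le Cg$. Fix $C_1>2a/\alpha$ and consider the event
$$\mathcal H=\{S=J,\ \text{and }2PL/n<\zeta_j\le P^{C_1}\text{ for all }j\in J\}.$$
By Lemma S1, its prior probability is at least $\exp\{-C(PL/n)^a\}$.

On $\mathcal H$, the nonzero entries of $\Lambda_1$ are at least $gL/n$. Taking $u=v$ in (S6) gives
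$$Q\le\bar Q:=(y-Xv)^TK_0^{-1}(y-Xv)+\frac{Cn}{gL}.$$
Also on $\mathcal H$,
$$\det K/\det K_0\le\big(1+\|\Lambda_1\|\,\|X\|^2\|K_0^{-1}\|\big)^{|J|}\le P^C.$$
These bounds give a lower bound on the conditional normalizing constant. Since $\det K\ge\det K_0$ always, we obtain
$$\Pr\nolimits_*\Big(Q>\bar Q+\frac n{gL}\,\Big|\,g,\xi\Big)\le P^C\exp\Big\{C\Big(\frac{PL}n\Big)^a-\frac n{2gL}\Big\}\le e^{-L^2}.$$
The last inequality uses $n/g\ge cP^{3\gamma-2}$ and (S1). As $s^2K_0^{-1}=I+O(\varepsilon)$ and $s^2\le Cg$, this proves (S11).

Now work on the intersection of $\mathcal G$ and (S11). By (S6),
$$\|y-Xm_1\|^2\le(1+C\varepsilon)s^2Q\le\|y-Xv\|^2+o(n).$$
Replace $y$ by $X\theta$ using (S4), and apply (S3) to $\theta-m_1$ and $\theta-v$. Since $\|\theta-b\|\to0$, we find that $\|m_1\|\le C$ and
$$\|b-m_1\|_D^2\le\|b-v\|_D^2+o(1).$$
The vector $m_1-v$ has at most $k+|J|$ nonzero entries. Expanding the square and using (3),
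$$\|m_1-v\|_D^2\le2(m_1-v)^TD(b-v)+o(1)\le C\sqrt{\frac{k+|J|}n}+o(1)=o(1).$$
With Lemma S3, this shows that $\|m-v\|=o(1)$ uniformly. Taking expectations gives $\|\hat w-v\|\to0$.

For the last assertion, condition on the latent variables. Write $w$ as a sum of two vectors with independent priors $\mathcal N(0,\Lambda_0)$ and $\mathcal N(0,\Lambda_1)$. On $\mathcal G$, each coordinate of the first has posterior variance at most $gT/P\le CTP/n^2$. The posterior covariance of the second, restricted to $S$, is
$$(\Lambda_1^{-1}+X_S^TK_0^{-1}X_S)^{-1}\preceq C(s^2/n)I\preceq C(P^2/n^3)I.$$
Both bounds vanish because $\gamma>2/3$. Chebyshev's inequality completes the proof. ∎

## S4 Proof of Proposition 2

Take $D=I+\omega A$ for small $\omega>0$. The symmetric matrix $A$ has zero diagonal, entries $A_{1j}=1+\omega$ for $j\ge2$, and all other entries equal to one.

By the Perron–Frobenius theorem, the leading eigenvalue $\lambda_A$ of $A$ is simple and is less than $4(1+\omega)$. Its unit eigenvector $f$ is positive, with $f_2=\dots=f_5$. The equation $\lambda_Af_1=4(1+\omega)f_2$ then gives $f_1>f_2$. As $\omega\to0$, we have $\lambda f_1^2\to1/5$.

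Let $\beta^*$ be the positive multiple of $e_1-(f_1+\omega)f$ with $\|\beta^*\|_D=h$. Then $t=f^T\beta^*<0$. The posterior density is proportional to $e^{-F}$, where
$$F(\beta)=\frac{N\lambda}2(f^T\beta-t_N)^2+M\|\beta\|_\alpha^\alpha,\qquad M=\tau^{-\alpha},$$
and $t_N=f^T\beta_{\rm sum}/\lambda\to t$ in probability.

For $\alpha\le1$ we have $|f^T\beta|\le f_1\|\beta\|_1\le f_1\|\beta\|_\alpha$, with equality throughout only on the first axis. Hence $\beta^\circ=(t/f_1)e_1$ uniquely minimizes $\|\beta\|_\alpha^\alpha$ subject to $f^T\beta=t$. Call the minimum $F^\circ$.

Integrating over the ball of radius $N^{-1/2}$ about $(t_N/f_1)e_1$, and using $\log N\ll M$, gives
$$\int e^{-F}\,d\beta\ge\exp\{-M(F^\circ+o_p(1))\}.$$
Outside any fixed neighborhood of $\beta^\circ$, compactness and $M\ll N$ give $F\ge M(F^\circ+c)$ for some $c>0$, with probability tending to one. Also $F\ge M\|\beta\|_\alpha^\alpha$ everywhere. A convex combination of these two bounds shows that the integral of $(1+\|\beta\|)e^{-F}$ outside the neighborhood is at most $C\exp\{-M(F^\circ+c/2)\}$.

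The posterior mean therefore converges in probability to $\beta^\circ$, a negative multiple of $e_1$. Its correlation converges to
$$\operatorname{Corr}(-e_1)=-\frac{1-\lambda f_1^2-\lambda f_1\omega}{\sqrt{1-\lambda f_1^2+\lambda\omega^2}},$$
which tends to $-2/\sqrt5$ as $\omega\to0$. ∎
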